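\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bh}{\mathbf h}
\newcommand{\bfC}{\mathbf C}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcL}{\mathcal L}
\newcommand{\mcQ}{\mathcal Q}
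\newcommand{\mcR}{\mathcal R}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcV}{\mathcal V}
\newcommand{\mfP}{\mathfrak P}
\newcommand{\ett}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A Nonlinear Snell Envelope Representation When the Stopper\\ Also Controls the Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a zero-sum controller-stopper game in which both players act on the drift and the volatility of a path-dependent, possibly degenerate SDE. The action sets are compact and the dynamics are Lipschitz in the path. All coefficients have polynomial growth and are locally uniformly continuous in the path and the actions, but only measurable in time. We prove that the inf-sup value over open-loop controls is the supremum of what the stopper can guarantee with finite lotteries over non-anticipative strategies. We also represent it as a supremum of maximal solutions to BSDEs with constrained jumps. If the stopper has no control, no lottery is needed, and we obtain Perninge's representation without any regularity of the reward in time.

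If the coefficients are bounded, Lipschitz, and $1/2$-H\"older in time, and the stopper does not affect the volatility, then lotteries over $N$ strategies lose at most $CN^{-1/(k+4)}\sqrt{\log N}$. Here $k$ is the dimension of the controller's action set. In general, no finite $N$ gives the exact value.
\end{abstract}

\section{Introduction}
Two players steer a system with history $\bx$ at time $t$,
\begin{align}\label{sde}
X_s=\bx(s\wedge t)+\int_t^{s\vee t}a(r,X,u_r,\alpha_r)dr+\int_t^{s\vee t}\sigma(r,X,u_r,\alpha_r)dW_r,\quad s\in[0,T].
\end{align}
The controller picks the process $u$, with values in a compact set $U$. The stopper picks the process $\alpha$, with values in a compact set $A$, and a stopping time $\tau$. The controller then pays him
\begin{align}\label{reward}
R(u,\alpha,\tau):=\psi(\tau,X)+\int_t^\tau f(s,X,u_s,\alpha_s)ds .
\end{align}
Put $J(t,\bx;u,\alpha,\tau):=\E[R(u,\alpha,\tau)\,|\,\mcF_t]$. Following the notation of Perninge~\cite{P1}, we define
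\begin{align}
\underline v(t,\bx)&:=\essinf_{u}\,\esssup_{\alpha,\tau}J(t,\bx;u,\alpha,\tau),\label{lower}\\
\bar v_N(t,\bx)&:=\esssup_{S^1,\dots,S^N}\,\essinf_{u}\frac1N\sum_{i=1}^NJ(t,\bx;u,S^i(u)).\label{upper}
\end{align}
Controls and stopping times refer to the Brownian filtration, and each $S^i:u\mapsto(\alpha,\tau)$ is non-anticipative. In \eqref{upper} the stopper privately draws one of $N$ strategies before the game starts. Clearly $\bar v_N\le\underline v$.

The main theorem of \cite{P1} concerns the case where $A$ is a single point, and $\psi$ is c\`adl\`ag with a one-sided modulus of continuity in time. It states that $\underline v=\bar v_1=\esssup_\tau Y^\tau_t$, where $Y^\tau$ is the maximal solution to a BSDE with constrained jumps on $[t,\tau]$. We prove, for every compact $A$ and for $\psi$ merely measurable in time, that
\begin{align}\label{main}
\underline v(t,\bx)=\lim_{N\to\infty}\bar v_N(t,\bx)=\lim_{N\to\infty}\ \esssup_{\ba=(\alpha^i,\tau^i)_{i\le N}}Y^{\ba}_t .
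\end{align}
Here $Y^\ba$ is the maximal solution to a scalar BSDE with constrained jumps, whose data are averages over $N$ copies of the state.

\medskip

\textbf{Related literature} Path-dependent games against a player who can only stop are studied in \cite{KZ,BY,NZ}, and Markovian ones in \cite{BH}. BSDEs with constrained jumps were introduced in \cite{KMPZ}. They were tied to stochastic control in \cite{KP,FP} and to Markovian controller-stopper games in \cite{CCP}. Their Snell envelope was constructed in \cite{P0} and identified with the path-dependent game in \cite{P1}, which is the work closest to ours. The sequel \cite{P2} obtains an optimal feedback stopping rule in the model of \cite{P1}.

When both players steer, $\bar v_1$ is a value of the type studied by Fleming and Souganidis~\cite{FS}. The open-loop quantity $\underline v$ behaves differently; see the discussion of Buckdahn's example in \cite[Section 2.1]{PTZ}. Li, Zhang and Zhu~\cite[Section 5]{LZZ} approach an open-loop game through backward stochastic PDEs, under strong conditions. Cardaliaguet and Souqui\`ere~\cite{CS} prove that a deterministic differential game in which one player observes nothing has a value in mixed strategies. The first equality in \eqref{main} is a stochastic relative of their theorem, in which the controller sees only $W$ and must extract her randomness from it.

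Our proofs borrow several classical devices: relaxation by martingale measures~\cite{EM}, optional decomposition~\cite{EQ}, Krylov's mollification of Bellman functions~\cite{Kr}, and the sampling of mixed strategies due to Alth\"ofer~\cite{Al} and to Lipton and Young~\cite{LY}.

\medskip

\textbf{Contribution} First, we extend both the minimax identity and the BSDE representation of \cite{P1} to a stopper who controls the drift, the volatility and the running reward. Neither non-degeneracy nor an Isaacs condition is assumed. The value then obeys no dynamic programming principle on path space (Example~\ref{ex:circle}), so the method of \cite{P1} does not apply.

Second, we remove all regularity of $\psi$ in time and determine the jumps of the value. This strengthens the theorem of \cite{P1} in its own model, where we show that $N=1$ still suffices.

Third, we make \eqref{main} quantitative for bounded Lipschitz coefficients that are $1/2$-H\"older in time, when only the controller acts on the volatility. The rate is algebraic although the state is a path, and its exponent does not depend on the dimension of $X$ or of $A$. For finite $U$, the best such exponent lies between $1/4$ and $1/2$. We do not determine it, and we give no rate when the stopper acts on the volatility.

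\medskip

\textbf{Outline} Section~\ref{sec:prel} contains the setting. Section~\ref{sec:dual} states the two theorems, describes the dual game and gives examples. The theorems are proved in Sections~\ref{sec:proof} and~\ref{sec:rate}.

\section{Preliminaries}\label{sec:prel}
\subsection{Probabilistic setup}
The sets $U$ and $A$ are non-empty compact subsets of Euclidean spaces. A complete probability space $(\Omega,\mcF,\Prob)$ carries a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $\mu$ on $[0,T]\times U$. The intensity of $\mu$ is $ds\,\lambda(de)$, where $\lambda$ is finite and has support $U$. We write $\bbF$ for the augmented filtration of $W$, and $\bbF^\mcR$ for that of $(W,\mu)$.

We also need other spaces. A \emph{basis} on $[t,T]$ is a probability space with a filtration $\bbG$ and a process $W$ such that $W-W_t$ is a $d$-dimensional $\bbG$-Brownian motion. On any basis, \eqref{sde} and \eqref{reward} make sense for progressively measurable controls and $[t,T]$-valued stopping times.

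\begin{rem}\label{rem:cond}
Conditioning a basis on an event in $\mcG_t$ gives another basis, with the same stochastic integrals. Hence a bound on expected rewards that holds on every basis also holds conditionally on $\mcG_t$.
\end{rem}

\subsection{Notations}
\begin{itemize}
\item $\bfC^d:=C([0,T];\R^d)$ and $\|\bx\|_s:=\sup_{r\le s}|\bx(r)|$. Continuity on $[0,T]\times\bfC^d$ refers to the pseudo-metric $|t-t'|+\|\bx(\cdot\wedge t)-\bx'(\cdot\wedge t')\|_T$.
\item $\mcU_t$ and $\mcA_t$ are the $\bbF$-progressively measurable processes on $[t,T]$ with values in $U$ and $A$, and $\mcT_t$ is the set of $[t,T]$-valued $\bbF$-stopping times. These sets are used in \eqref{lower} and \eqref{upper}. Their counterparts for $\bbF^\mcR$ carry a superscript $\mcR$.
\item A \emph{grid} is a deterministic finite sequence $t=r_0<r_1<\dots<r_m=T$. A \emph{step process} is constant on each interval $(r_i,r_{i+1}]$ of a grid, with a value that is measurable at time $r_i$.
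\item Given a grid $(t_j)$, the path $\Pi_j\by$ equals $\by$ on $[0,t]$, interpolates $\by(t_0),\dots,\by(t_j)$ linearly, and is constant after $t_j$.
\item $C$ is a constant that may change between occurrences. Relations between random variables hold almost surely.
\end{itemize}

\begin{defn}
A \emph{non-anticipative strategy} is a map $S=(\alpha^S,\tau^S):\mcU_t\to\mcA_t\times\mcT_t$ with the following property. If $u=u'$ a.e.\ on $[t,s]\times\Omega$, then $\alpha^S(u)=\alpha^S(u')$ a.e.\ on $[t,s]\times\Omega$, and $\{\tau^S(u)\le s\}=\{\tau^S(u')\le s\}$ up to a null set.
\end{defn}

\subsection{Assumptions}
The first assumption holds throughout. We regard $\psi$ as a function of $(s,\bx,u,b)$ that does not depend on $(u,b)$.

\begin{ass}\label{ass:main}
The maps $a,\sigma,f,\psi$ from $[0,T]\times\bfC^d\times U\times A$ to $\R^d,\R^{d\times d},\R,\R$ are Borel, and at time $s$ they depend on $\bx$ only through $\bx(\cdot\wedge s)$. Moreover:
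\begin{enumerate}[i)]
\item $|a|+|\sigma|\le C(1+\|\bx\|_s)$ and $|f|+|\psi|\le C(1+\|\bx\|_s^q)$ for some $q\ge1$.
\item $a$ and $\sigma$ are Lipschitz in $\bx$, uniformly in $(s,u,b)$.
\item For each $K$ there is a modulus $\varpi_K$ such that every $g\in\{a,\sigma,f,\psi\}$ satisfies
\[
|g(s,\bx,u,b)-g(s,\bx',u',b')|\le\varpi_K(\|\bx-\bx'\|_s+|u-u'|+|b-b'|)\quad\text{if }\|\bx\|_s,\|\bx'\|_s\le K .
\]
\end{enumerate}
\end{ass}

When $A$ is a point, this follows from the assumptions of \cite{P1}. The second assumption is used only for the rate.

\begin{ass}\label{ass:rate}
The volatility $\sigma$ does not depend on $b$. Every $g\in\{a,\sigma,f,\psi\}$ is bounded and satisfies
\[
|g(s,\bx,u,b)-g(s',\bx',u',b)|\le C\big(|s-s'|^{1/2}+\|\bx(\cdot\wedge s)-\bx'(\cdot\wedge s')\|_T+|u-u'|\big).
\]
The number $k\ge0$ is such that $U$ has a $\delta$-net with at most $C\delta^{-k}$ points for every $\delta\in(0,1]$.
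\end{ass}

The last condition holds if $U\subset\R^k$, and it holds with $k=0$ if $U$ is finite.

\subsection{Preliminary estimates}
\begin{prop}\label{prop:est}
The following bounds hold uniformly over initial times, bases, controls and stopping times. The histories $\bx,\bx'$ may be $\mcG_t$-measurable random paths with $\|\bx\|_t,\|\bx'\|_t\le K$.
\begin{enumerate}[a)]
\item For $p\ge1$ and $r,s\in[t,T]$, we have $\E[\|X\|_T^p\,|\,\mcG_s]\le C_p(1+\|X\|_s^p)$ and $\E|X_s-X_r|^4\le C_K|s-r|^2$. In particular, for fixed $(t,\bx)$ the laws of $X$ form a tight family.
\item There is a modulus $\omega_K$ such that the rewards $R$ and $R'$ with histories $\bx$ and $\bx'$ satisfy
\[
\E|R(u,\alpha,\tau)-R'(u',\alpha,\tau)|\le\omega_K\Big(\E\Big[\|\bx-\bx'\|_t+\int_t^T|u_s-u'_s|ds\Big]\Big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Part a) follows from the Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities, and from Kolmogorov's criterion. The same inequalities give
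\[
\E\|X-X'\|_T^2\le C\,\E\Big[\|\bx-\bx'\|_t^2+\int_t^T|(a,\sigma)(s,X,u_s,\alpha_s)-(a,\sigma)(s,X,u'_s,\alpha_s)|^2ds\Big].
\]
Take any sequence of data along which the argument of $\omega_K$ tends to zero. By Assumption~\ref{ass:main}.iii) and a), the integrand tends to zero in measure and is uniformly integrable. Thus $\|X-X'\|_T\to0$ in probability. The same two facts then give $\E|R-R'|\to0$.
\end{proof}

\section{Dual representation of games with a controlling stopper}\label{sec:dual}
Fix $\beta_0\in U$. Let $I_s$ be the mark of the last atom of $\mu$ in $(t,s]$, with $I_s=\beta_0$ if there is none. For $\ba=(\alpha^i,\tau^i)_{i\le N}\in(\mcA^\mcR_t\times\mcT^\mcR_t)^N$, let $X^i$ solve \eqref{sde} with controls $(I,\alpha^i)$, and put
\[
\bar\tau:=\max_{i\le N}\tau^i,\qquad F_r:=\frac1N\sum_{i=1}^N\ett_{[r\le\tau^i]}f(r,X^i,I_r,\alpha^i_r).
\]
Consider the BSDE with constrained jumps on $[t,\bar\tau]$,
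\begin{align}\label{bsde}
\begin{cases}
\displaystyle Y_s=\frac1N\sum_{i=1}^N\psi(\tau^i,X^i)+\int_s^{\bar\tau}F_rdr-\int_s^{\bar\tau}Z_rdW_r-\int_s^{\bar\tau}\!\!\int_UV_r(e)\mu(dr,de)-(K^-_{\bar\tau}-K^-_s),\\[2mm]
V\ge0,\quad d\Prob\otimes ds\otimes\lambda(de)\text{-a.e.}
\end{cases}
\end{align}
Solutions are taken in $\bbF^\mcR$ and in the same spaces as in \cite{P1}. Thus $Y$ is c\`adl\`ag and adapted with $\sup|Y|\in L^2$. The integrands $Z$ and $V$ are predictable and square integrable. The process $K^-$ is predictable, c\`adl\`ag and nondecreasing, with $K^-_t=0$ and $K^-_{\bar\tau}\in L^2$.

By Lemma~\ref{lem:bsde} below there is a unique maximal solution. We denote its first component by $Y^\ba$ and set
\[
v^\mcR_N(t,\bx):=\esssup_{\ba\in(\mcA^\mcR_t\times\mcT^\mcR_t)^N}Y^\ba_t .
\]

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass:main} there is a deterministic function $v:[0,T]\times\bfC^d\to\R$ with the following properties.
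\begin{enumerate}[i)]
\item For each $(t,\bx)$ we have $\underline v(t,\bx)=v(t,\bx)$, and there are numbers $\delta_N\to0$ such that
\begin{align}\label{sandwich}
0\le v(t,\bx)-\bar v_N(t,\bx)\le\delta_N,\qquad 0\le v(t,\bx)-v^\mcR_N(t,\bx)\le\delta_N .
\end{align}
\item If $A$ is a single point, then $v=\underline v=\bar v_1=v_1^\mcR$. The supremum in $\bar v_1$ may then be restricted to feedback rules $u\mapsto\tau^F(X)$, where $\tau^F$ is a stopping time of the coordinate filtration on $\bfC^d$.
\item The function $v(t,\cdot)$ is uniformly continuous on bounded sets, uniformly in $t$. The function $v(\cdot,\bx)$ has one-sided limits, and
\[
v(t-,\bx)=v(t,\bx)\vee\limsup_{s\uparrow t}\psi(s,\bx)\quad(t>0),\qquad v(t,\bx)=v(t+,\bx)\vee\psi(t,\bx)\quad(t<T).
\]
In particular, $v$ is continuous if each $\psi(\cdot,\bx)$ is c\`adl\`ag without negative jumps.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:rate}
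Under Assumptions~\ref{ass:main} and~\ref{ass:rate}, the bounds \eqref{sandwich} hold for $N\ge2$ with
\[
\delta_N=CN^{-1/(k+4)}\sqrt{\log N},
\]
where $C$ does not depend on $(t,\bx)$ or $N$.
\end{thm}

\begin{rem}
As printed, the one-sided condition in \cite[Assumption 2.4]{P1} admits $\psi(s,\bx)=\ett_{[s<T/2]}$. With $f=0$ this gives the discontinuous value $v=\psi$. The proofs in \cite{P1} use the opposite inequality, which excludes negative jumps. Assumption~\ref{ass:main} covers both readings. Under the second one, parts ii) and iii) contain \cite[Theorem 3.1]{P1}.
\end{rem}

\subsection{The dual game}
Let $\mcV$ be the set of $\bbF^\mcR$-predictable fields $\nu_s(e)$ that are bounded above and bounded away from zero. Let $\kappa^\nu$ be the stochastic exponential of $\int_t^\cdot\int_U(\nu_r(e)-1)(\mu(dr,de)-\lambda(de)dr)$, and put $d\Prob^\nu:=\kappa^\nu_Td\Prob$. The density is positive and has all moments. Under $\Prob^\nu$ the compensator of $\mu$ on $(t,T]$ is $\nu_s(e)\lambda(de)ds$, and $W$ is still an $\bbF^\mcR$-Brownian motion. Each $\Prob^\nu$ therefore defines a basis.

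\begin{lem}\label{lem:bsde}
Equation \eqref{bsde} has a unique maximal solution, and
\[
Y^\ba_t=\essinf_{\nu\in\mcV}\E^\nu[\bar R\,|\,\mcF^\mcR_t],\qquad\text{where }\bar R:=\frac1N\sum_{i=1}^NR(I,\alpha^i,\tau^i).
\]
\end{lem}

\begin{proof}
Results of this type are well known \cite{KP,FP}. We argue as in \cite{EQ}. Put $\Upsilon_s:=\essinf_\nu\E^\nu[\bar R\,|\,\mcF^\mcR_s]$. The set $\mcV$ is closed under pasting at time $s$ along events in $\mcF^\mcR_s$. Hence these conditional expectations are directed downwards, and $\Upsilon$ is a submartingale under every $\Prob^\nu$.

The function $\E\Upsilon_s=\inf_\nu\E[\bar R\kappa^\nu_T/\kappa^\nu_s]$ is nondecreasing and is an infimum of continuous functions. It is therefore right-continuous, so $\Upsilon$ has a c\`adl\`ag version. Proposition~\ref{prop:est}.a) gives $|\Upsilon_s|\le C(1+\max_i\|X^i\|_s^q)$, so $\sup|\Upsilon|\in L^2$.

The Doob--Meyer decomposition and martingale representation yield
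\[
d\Upsilon_s=Z_sdW_s+\int_UV_s(e)\mu(ds,de)+dK^-_s ,
\]
with $Z$ and $V$ square integrable, and $K^-$ predictable with square integrable variation. Under $\Prob^\nu$ the predictable part of $\Upsilon$ is $K^-+\int\!\!\int V\nu\,d\lambda\,ds$, which must be nondecreasing. Taking $\nu=1/n$ and letting $n\to\infty$ shows that $K^-$ is nondecreasing. Taking $\nu=1/n+n\ett_{[V<0]}$ shows that $V\ge0$. Since $\Upsilon_{\bar\tau}=\bar R$, the process $Y:=\Upsilon-\int_t^\cdot F_rdr$ solves \eqref{bsde}.

For any other solution, $Y'+\int_t^\cdot F_rdr$ is the sum of $\int Z'dW$ and a nondecreasing process, and it ends at $\bar R$. The integral is a $\Prob^\nu$-martingale by BDG and because $\kappa^\nu_T\in L^2$. Hence $Y'\le Y$. Finally, $Y$ determines $Z$ through its continuous martingale part and $V$ through its jumps at the atoms of $\mu$. It then also determines $K^-$.
\end{proof}

\begin{lem}\label{lem:track}
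Let $u$ be a $U$-valued $\bbF^\mcR$-step process and let $\eps>0$. There is a $\nu\in\mcV$ such that, for all $(\alpha,\tau)\in\mcA^\mcR_t\times\mcT^\mcR_t$,
\[
\E^\nu\big[|R(I,\alpha,\tau)-R(u,\alpha,\tau)|\,\big|\,\mcF^\mcR_t\big]\le\eps .
\]
\end{lem}

\begin{proof}
Take $\nu_s(e):=1/n+n\ett_{[|e-u_s|<\delta]}$. By compactness and full support, all balls of radius $\delta$ centred in $U$ have $\lambda$-measure at least some $\lambda_\delta>0$. Let $s$ lie in a grid interval $(r_i,r_{i+1}]$ of $u$. Then $|I_s-u_s|<\delta$, unless $\mu$ has no atom in $(r_i,s]$ or has one whose mark is outside the ball around $u_s$. Thus
\[
\Prob^\nu(|I_s-u_s|\ge\delta\,|\,\mcF^\mcR_t)\le e^{-n\lambda_\delta(s-r_i)}+\lambda(U)T/n .
\]
Choose $\delta$ small and then $n$ large, and apply Proposition~\ref{prop:est}.b) with Remark~\ref{rem:cond}.
\end{proof}

\subsection{The need for lotteries}
Static games can be embedded in the class of Theorem~\ref{thm:rate}, with $k=0$. Let $G$ be bounded and Lipschitz on $\R^m\times\R^m$, and let $\varphi$ be a Lipschitz probability density on $\R$ supported in $[0,1]$. Take $T=2$, $U=A=\{0,1\}^m$, $\sigma=0$, $f=0$ and
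\[
a(s,\bx,u,b)=(\varphi(s)b,\varphi(s-1)u),\qquad\psi(s,\bx)=G(\bx(s))-c(2-s).
\]
Here $c\ge1$ is so large that $\psi(s,X)$ is always nondecreasing in $s$. Then
\begin{align}\label{static}
\bar v_N(0,0)=v_N^\mcR(0,0)=\gamma_N:=\max_{x_1,\dots,x_N\in[0,1]^m}\ \min_{y\in[0,1]^m}\frac1N\sum_{i=1}^NG(x_i,y).
\end{align}
Indeed, the stopper secures $\gamma_N$ by steering deterministically to the points $x_i$ and stopping at $T$. Conversely, fix $u$ on $[0,1]$. The positions $x_i$ reached by his $N$ choices are known at time $1$ and do not depend on later values of $u$. A step control on $(1,2]$ then reaches an almost minimizing $y$ from a finite net. For $v^\mcR_N$ we also use Lemmas~\ref{lem:bsde} and~\ref{lem:track}.

\begin{exa}\label{ex:circle}
Let $m=1$ and $G(x,y)=\operatorname{dist}(x-y,\mathbb Z)^2$. We claim that
\[
\gamma_N=\tfrac1{12}(1-N^{-2}),\qquad\text{and hence}\qquad v(0,0)=\tfrac1{12}.
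\]
The function $h(y):=\frac1N\sum_iG(x_i,y)$ has mean $1/12$ on $\R/\mathbb Z$. The points $x_i+1/2$ cut the circle into at most $N$ arcs, of lengths $\ell_j$, on which $h''=2$. The mean of $h$ on such an arc exceeds its midpoint value by $\ell_j^2/12$. Therefore
\[
\tfrac1{12}\ge\min h+\tfrac1{12}\sum_j\ell_j^3\ge\min h+\tfrac1{12}N^{-2},
\]
with equality for equally spaced $x_i$. This proves the claim.

Thus no finite $N$ gives the value. Accuracy $\eps$ requires of order $\log(1/\eps)$ private random bits here, and by Theorem~\ref{thm:rate} this order suffices throughout its class. Also, $v(1,\cdot)\equiv0$ and $\psi<0$ on $[0,1]$, while $v(0,0)>0$. Dynamic programming therefore fails.
\end{exa}

\begin{exa}
Let $m=n+1$ with $n\ge2$, and rescale the cube to $[-1,1]^m$. Write $x=(x',x_m)$, and on the cube take
\[
G(x,y)=y_m(|x'\cdot y'|-c_n|y'|),
\]
where $c_n$ is the mean of $|x'_1|$ on the unit sphere of $\R^n$. We have $\gamma_N\le0$, and sampling the $x_i'$ uniformly on the sphere shows that $\gamma_N\to0$. So $v(0,0)=0$.

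The maximum over $|y'|\le1$ of $\big|\frac1N\sum_i|x_i'\cdot y'|-c_n|y'|\big|$ is the Hausdorff distance between a Minkowski sum of $N$ segments and the ball of radius $c_n$. Bourgain, Lindenstrauss and Milman~\cite{BLM} proved that such a distance is at least $c(n)N^{-(n+2)/(2n-2)}$, with $c(n)>0$. Hence no exponent above $1/2$ is valid in all dimensions, even for finite $U$.
\end{exa}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We fix $(t,\bx)$ with $t<T$, the case $t=T$ being trivial. Given a finite set $\bar U\subset U$ and a Borel map $[\,\cdot\,]:U\to\bar U$, we associate with a control $u$ the process $\Xi=(\Xi^e)_{e\in\bar U}$ defined by
\begin{align}\label{Xi}
\Xi^e_s=(L^e_s,M^e_s):=\int_t^s\ett_{[[u_r]=e]}\,(dr,dW_r).
\end{align}

\begin{defn}
A \emph{simple strategy} consists of such $\bar U$ and $[\,\cdot\,]$, a finite set $\bar A\subset A$, a grid $(r_i)$, and a \emph{move} at each $r_i<T$. The move is a Borel function of $\Xi(\cdot\wedge r_i)$. It specifies a map $\beta_i:\bar U\to\bar A$ and whether to stop. The strategy plays $\alpha_s=\beta_i([u_s])$ on $(r_i,r_{i+1}]$. It stops at the first $r_i$ whose move says so, and otherwise at $T$.
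\end{defn}

Simple strategies are non-anticipative and can be used on every basis. The theorem will follow from the next proposition.

\begin{prop}\label{prop:key}
There is a number $v(t,\bx)$ such that, for every $\eps>0$:
\begin{enumerate}[a)]
\item There are $N$ and simple strategies $S^1,\dots,S^N$ with $\frac1N\sum_i\E R(u,S^i(u))\ge v(t,\bx)-\eps$ for every $u$ on every basis.
\item There is a step control $u^*$, given by Borel functions of $W-W_t$, with $\E R(u^*,\alpha,\tau)\le v(t,\bx)+\eps$ for every $(\alpha,\tau)$ on every basis.
\end{enumerate}
The same holds, with another number, when stopping before $T$ is forbidden.
\end{prop}

We first reduce the reward to a function of finitely many stochastic integrals. A minimax argument over relaxed controls then gives a). For b) we turn an optimal relaxed control into a Brownian one. Convergence in law is not enough for this, since the stopper could exploit the way in which the approximating control depends on $W$.

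\subsection{Discretization of the coefficients}
For finite nets $\bar U\subset U$ and $\bar A\subset A$, let $[\,\cdot\,]$ denote Borel nearest-point maps, and put
\begin{align}\label{Gamma}
\Gamma^{e,b}_s:=\int_t^s\ett_{[[u_r]=e,\,[\alpha_r]=b]}\,(dr,dW_r),\qquad(e,b)\in\bar U\times\bar A .
\end{align}

\begin{lem}\label{lem:red}
For each $\eps>0$ there are nets $\bar U,\bar A$, a grid $(t_j)$, a finite partition $(D_l)$ of $[t,T]$ into non-empty Borel sets, and functions $G_l$ with the following properties. Each $G_l(\Gamma)$ is a bounded Lipschitz function of $(\Gamma_{t_j}:t_j\le\inf D_l)$. On every basis and for all $u,\alpha,\tau$,
\[
\E\Big|R(u,\alpha,\tau)-\sum_l\ett_{[\tau\in D_l]}G_l(\Gamma)\Big|\le\eps .
\]
\end{lem}

We call the sum the \emph{reduced reward}.

\begin{proof}
We take limits along grids and nets whose mesh tends to zero. All limits are uniform over bases and controls. For $g\in\{a,\sigma,f\}$ and $s\in[t_j,t_{j+1})$, set
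\[
\bar g(s,\by,u,b):=\frac1{t_{j+1}-t_j}\int_{t_j}^{t_{j+1}}g(r,\Pi_j\by,[u],[b])dr .
\]
In the path variable, $\bar g$ obeys the same growth and continuity bounds as $g$.

Let $\mcK\subset\bfC^d$ be compact. The map $s\mapsto g(s,\cdot)$ is bounded and measurable with values in the separable space $C(\mcK\times U\times A)$. Its averages over the grid intervals therefore converge to it in $L^2$. Together with Assumption~\ref{ass:main}.iii) and the equicontinuity of $\mcK$, this gives $\int_t^T\sup_{\mcK\times U\times A}|\bar g-g|^2ds\to0$. By tightness and the moment bounds,
\[
\E\int_t^T|\bar g-g|^2(s,X,u_s,\alpha_s)ds\to0 .
\]
Let $\bar X$ solve \eqref{sde} with coefficients $\bar a,\bar\sigma$. Gr\"onwall's inequality gives $\E\|\bar X-X\|_T^2\to0$. It follows that
\begin{align}\label{euler}
\E\int_t^T|\bar f(s,\bar X,u_s,\alpha_s)-f(s,X,u_s,\alpha_s)|ds\to0,\qquad\max_j\|\Pi_j\bar X-X\|_{t_{j+1}}\to0\ \text{ in probability},
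\end{align}
where $t_{j+1}:=T$ if $t_j=T$.

Next fix $\delta>0$ and a compact $\mcK$ such that $X\in\mcK$ with probability at least $1-\delta$, for all controls. By the Arzel\`a--Ascoli theorem, the Borel map $s\mapsto\psi(s,\cdot)\in C(\mcK)$ has totally bounded range. So $[t,T]$ splits into finitely many Borel sets, on each of which this map oscillates by at most $\delta$. Let the $D_l$ be the non-empty intersections of these sets with the intervals $[t_j,t_{j+1})$ and with $\{T\}$. Pick $\bar s_l\in D_l$, let $t_j$ be the last grid point not exceeding $\bar s_l$, and put
\[
G_l:=\psi(\bar s_l,\Pi_j\bar X)+\int_t^{t_j}\bar f(s,\bar X,u_s,\alpha_s)ds .
\]
On $\{\tau\in D_l,\,X\in\mcK\}$ we have $|\psi(\tau,X)-\psi(\bar s_l,X)|\le\delta$. By \eqref{euler} and the moment bounds, the expected error is at most $\eps/2$ if $\delta$ is small and the grid and the nets are fine.

On each grid interval, $\bar a,\bar\sigma,\bar f$ depend only on $([u],[b])$ and, continuously, on the earlier grid values of the path. By induction, $G_l$ is a continuous function of $\Gamma_{t_0},\dots,\Gamma_{t_j}$. Both $G_l$ and $\Gamma$ have uniformly bounded second moments. We may therefore truncate $G_l$, and then approximate it uniformly on a large ball by a Lipschitz function with the same bound, at a further cost of $\eps/2$.
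\end{proof}

\subsection{A relaxed game}
Fix $\eps$ and the objects of Lemma~\ref{lem:red}, and put $d_l:=\sup D_l$. Consider continuous paths $\Xi=(L^e,M^e)_{e\in\bar U}$ on $[t,T]$ that start at zero. Let $\mfP$ be the set of laws under which
\begin{itemize}
\item each $L^e$ is nondecreasing, and $\sum_eL^e_s=s-t$;
\item all the processes $M^e$ and $M^e(M^{e'})^\top-\ett_{[e=e']}L^e\,\mathrm{Id}$ are martingales.
\end{itemize}
The set $\mfP$ is convex and contains the law of \eqref{Xi} for every control on every basis. By BDG it is tight and has uniformly bounded moments. The martingale identities thus pass to weak limits, and $\mfP$ is compact.

For a step process $\beta$ with values in $\bar A^{\bar U}$, define the finite sums
\begin{align}\label{Gamma2}
\Gamma^{e,b}_s:=\int_t^s\ett_{[\beta_r(e)=b]}\,d\Xi^e_r .
\end{align}
This agrees with \eqref{Gamma} when $\alpha=\beta([u])$. The reduced reward of a simple strategy based on our nets is therefore a function of $\Xi$.

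A \emph{reply} in a filtration $\bbG$ is a pair $(\beta,\theta)$. Here $\beta$ is a $\bbG$-step process with values in $\bar A^{\bar U}$, and $\theta$ is a random index with $\{\theta=l\}\in\mcG_{d_l}$ for all $l$. Its reward is $G_\theta(\Gamma)$. In the next two lemmas, filtrations are completed but not made right-continuous.

\begin{lem}\label{lem:minimax}
There are $w\in\R$ and $P^*\in\mfP$ such that:
\begin{enumerate}[a)]
\item For some simple strategies $S^1,\dots,S^N$, the average reduced reward has expectation at least $w-\eps$ under every $P\in\mfP$.
\item Under $P^*$, every reply in the filtration of $\Xi$ has expected reward at most $w$.
\end{enumerate}
\end{lem}

\begin{proof}
For a grid $(r_i)$ and a constant sequence of moves $c=(c_i)$, the reduced reward $g(c,\Xi)$ is bounded and continuous in $\Xi$. Let $\mathcal H$ be the convex hull of all functions
\[
\Phi(\Xi)=\sum_cg(c,\Xi)\prod_ip_i(c_i\,|\,\Xi),
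\]
where the grid is arbitrary and each $p_i(\cdot\,|\,\Xi)$ is a probability vector depending continuously on $\Xi(\cdot\wedge r_i)$.

Sion's theorem~\cite{Si} allows $\inf$ and $\sup$ to be exchanged for a function on a product of two convex sets, one of them compact, that is affine and continuous in each variable. Thus
\[
w:=\min_{P\in\mfP}\sup_{\Phi\in\mathcal H}\E^P\Phi=\sup_{\Phi\in\mathcal H}\min_{P\in\mfP}\E^P\Phi .
\]
The minimum on the left is attained at some $P^*$, by lower semicontinuity.

a) Choose $\Phi$ with $\min_P\E^P\Phi\ge w-\eps/2$. Round its convex weights and all its vectors $p_i$, in a Borel way, to probability vectors with entries in $n^{-1}\mathbb Z$. For large $n$ this changes $\Phi$ by at most $\eps/2$, uniformly. The rounded weights and moves can be generated from finitely many independent variables that are uniform on $\{1,\dots,n\}$. Each outcome of these variables defines a simple strategy, and the rounded $\Phi$ is the average of their reduced rewards.

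b) A Borel move, viewed as a probability vector, is an $L^1(P^*)$-limit of continuous $p_i$. Hence every simple strategy based on our nets has expected reduced reward at most $w$ under $P^*$.

Let $(\beta,\theta)$ be a reply. Since $\Xi$ is continuous, its filtration is left-continuous. So there are $\hat r_l\in D_l$ and events $O_l$, determined by $\Xi(\cdot\wedge\hat r_l)$, such that $\sum_lP^*(O_l\triangle\{\theta=l\})$ is arbitrarily small. Consider the simple strategy that uses $\beta$ and stops at the first $\hat r_l$ for which $O_l$ occurs, or at $T$ if none does. Outside an event of small probability it stops in $D_\theta$. As the $G_l$ are bounded, b) follows.
\end{proof}

\subsection{An auxiliary probability space}
We now replace $P^*$ by a model with finitely many random choices, whose probabilities depend continuously on the noise.

\begin{lem}\label{lem:model}
There are a grid $s_0<\dots<s_m$ containing all $t_j$ and $d_l$, a finite set $\mcQ$ of probability vectors on $\bar U$ with positive entries, and probability kernels
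\[
\pi_i(\,\cdot\,|\,\rho_0,\dots,\rho_{i-1},B_{s_0},\dots,B_{s_i})\quad\text{on }\mcQ,
\]
Lipschitz in the $B$-variables, with the following property. Let $B=(B^e)_{e\in\bar U}$ be a Brownian motion in $(\R^d)^{\bar U}$ with $B_t=0$. Given $B$, draw $\rho_0,\rho_1,\dots$ successively from these kernels, and set
\begin{align}\label{model}
d\Xi^e_s=\big(\rho_i^e\,ds,\sqrt{\rho_i^e}\,dB^e_s\big)\quad\text{on }(s_i,s_{i+1}].
\end{align}
Then every reply in the filtration $\sigma(B_r,\rho_i:r\le s,\,s_i\le s)$ has expected reward at most $w+\eps$.
\end{lem}

\begin{proof}
Enlarge the space of $P^*$ by an independent Brownian motion $\tilde B$ in $(\R^d)^{\bar U}$, and let $\bbG$ be the filtration of $(\Xi,\tilde B)$. Freezing $\tilde B$ and using Fubini's theorem, we see that Lemma~\ref{lem:minimax}.b) holds for replies in $\bbG$.

Write $dL^e=\varrho^e_sds$ with a predictable probability vector $\varrho$, and put
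\[
dB^e:=\ett_{[\varrho^e>0]}(\varrho^e)^{-1/2}dM^e+\ett_{[\varrho^e=0]}d\tilde B^e .
\]
By L\'evy's theorem, $B$ is a $\bbG$-Brownian motion. Moreover, $dM^e=\sqrt{\varrho^e}\,dB^e$.

Approximate $\varrho$ in $L^1$ by a $\bbG$-step process on a grid $(s_i)$, whose values $\rho_i$ lie in a finite set $\mcQ$ of positive probability vectors. Replace $\Xi$ by \eqref{model}. By It\^o's isometry and the bound $|\sqrt p-\sqrt{p'}|^2\le|p-p'|$, this changes \eqref{Gamma2} by an arbitrarily small amount in $L^2$, uniformly in $\beta$. We may thus assume that every reply in $\bbG$ earns at most $w+\eps/2$ under \eqref{model}.

Let $\pi_i$ be the conditional law of $\rho_i$ given $\rho_0,\dots,\rho_{i-1}$ and the whole path $B$. The increments of $B$ after $s_i$ are independent of $\mcG_{s_i}$, so $\pi_i$ depends on $B$ only through $B(\cdot\wedge s_i)$. The law of $(B,\rho)$ has density $\prod_i\pi_i$ with respect to the product of Wiener measure and counting measure.

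For each value of $(\rho_0,\dots,\rho_{i-1})$, approximate $\pi_i$ in $L^1$ of Wiener measure by a probability vector that is a Lipschitz function of finitely many $B_r$ with $r\le s_i$. This changes the law of $(B,\rho)$ arbitrarily little in total variation. The rewards of the replies in the statement are uniformly bounded Borel functions of $(B,\rho)$. So their expectations change by at most $\eps/2$.

Finally, add to the grid the times $r$ just used and all $t_j$ and $d_l$. At each new point, the kernel repeats the previous value of $\rho$.
\end{proof}

\subsection{From relaxed to Brownian controls}
Let $\rho\in\mcQ$, and let $B$ be a Brownian motion in $(\R^d)^{\bar U}$ started at time $0$. For a step process $\beta$ in the filtration of $B$, let $\zeta^\beta:=(\Gamma,B)$, where $\Gamma$ is built from time $0$ by \eqref{Gamma2} and \eqref{model} with the constant vector $\rho$. Define
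\[
\mathcal E^\rho_\ell[\phi]:=\sup_\beta\E\,\phi(\zeta^\beta_\ell),\qquad\ell\ge0 .
\]

We compare this with a rapidly switching control. Cut $[0,\ell]$ into $n$ equal periods. In each period except the first, the \emph{cyclic control} $u$ runs through $\bar U$ in a fixed order and spends the fraction $\rho^e$ of the period at $e$. For an $\bar A$-valued control $\alpha$ on any basis, let $\hat\zeta=(\hat\Gamma,\hat B)$ start from zero at time $\ell/n$ and satisfy
\begin{align}\label{hatzeta}
d\hat\Gamma^{e,b}_s=\ett_{[u_s=e,\,\alpha_s=b]}(ds,dW_s),\qquad d\hat B^e_s=(\rho^e)^{-1/2}\ett_{[u_s=e]}dW_s .
\end{align}

\begin{lem}\label{lem:avg}
For fixed $\rho$ and $\ell$ there are numbers $\varsigma_n\to0$ such that
\[
\E\,\phi(\hat\zeta_\ell)\le\mathcal E^\rho_\ell[\phi]+\varsigma_n\operatorname{Lip}(\phi)
\]
for every bounded Lipschitz $\phi$, every basis on $[\ell/n,\ell]$ and every $\alpha$.
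\end{lem}

\begin{proof}
Assume that $\operatorname{Lip}(\phi)=1$, and put $h(r,z):=\mathcal E^\rho_r[\phi(z+\cdot)]$. This function is $1$-Lipschitz in $z$, and $|h(r,z)-h(r',z)|\le C|r-r'|^{1/2}$ for $|r-r'|\le1$. For every constant $\beta$ and every $\delta>0$,
\begin{align}\label{dpp}
h(r+\delta,z)\ge\E\,h(r,z+\zeta^\beta_\delta).
\end{align}
To see this, cover most of the mass of $\zeta^\beta_\delta$ by finitely many small cells, and continue from each cell with a step process that is almost optimal at one of its points.

Let $\chi$ be a smooth probability density with compact support in $\{r'>0\}$, and put
\[
h^\eta(r,z):=\int h(r+\eta^2r',z+\eta z')\chi(r',z')\,dr'dz',\qquad\eta\in(0,1).
\]
Then $|h^\eta-h|\le C\eta$, and the derivatives of $h^\eta$ of orders one to three are bounded by a constant $C_\eta$ that does not depend on $\phi$. By translation invariance, $h^\eta$ also satisfies \eqref{dpp}.

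Let $\mcL^{e,b}$ be the constant-coefficient generator of \eqref{hatzeta} when $(u,\alpha)\equiv(e,b)$. For constant $\beta$, the generator of $\zeta^\beta$ is $\sum_e\rho^e\mcL^{e,\beta(e)}$. Differentiating \eqref{dpp} at $\delta=0$ and maximizing over $\beta\in\bar A^{\bar U}$, we obtain
\[
\partial_rh^\eta\ge\sum_e\rho^e\Psi^e,\qquad\text{where }\Psi^e:=\max_{b\in\bar A}\mcL^{e,b}h^\eta .
\]
It\^o's formula now gives
\[
\E\,h^\eta(0,\hat\zeta_\ell)-h^\eta(\ell-\ell/n,0)\le\E\int_{\ell/n}^\ell\sum_e(\ett_{[u_s=e]}-\rho^e)\Psi^e(\ell-s,\hat\zeta_s)ds .
\]
The integral would vanish if $\Psi^e$ were frozen at the start of each period. The functions $\Psi^e$ are Lipschitz, and $\hat\zeta$ moves by $O(n^{-1/2})$ in $L^1$ during a period. So the right-hand side is at most $C_\eta n^{-1/2}$. Hence $\E\phi(\hat\zeta_\ell)\le h(\ell,0)+C\eta+C_\eta n^{-1/2}$, and we take the infimum over $\eta$.
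\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
\textbf{Step 1: Backward induction in the auxiliary model.} Use the objects of Lemma~\ref{lem:model}, and put $\ell_i:=s_{i+1}-s_i$. A history is a sequence $\bh_i=(\rho_0,z_0,\dots,\rho_{i-1},z_{i-1})$, where $z_j$ stands for the increment of $(\Gamma,B)$ on $[s_j,s_{j+1}]$. The kernel $\pi_i$, and each $G_l$ with $d_l=s_i$, are bounded Lipschitz functions of $\bh_i$.

Put $g_i:=\max\{G_l:d_l=s_i\}$, with $\max\emptyset=-\infty$. Note that $g_m$ is finite. Define $H_m:=g_m$ and
\[
H_i(\bh):=g_i(\bh)\vee\sum_{\rho\in\mcQ}\pi_i(\rho\,|\,\bh)\,\mathcal E^\rho_{\ell_i}[H_{i+1}(\bh,\rho,\cdot)].
\]
By induction, all $H_i$ are bounded and Lipschitz.

Consider the following reply in the model of Lemma~\ref{lem:model}. At the first $i$ with $H_i=g_i$, it selects an index $l$ that attains $g_i$. On each earlier interval it observes $\rho_i$ and uses a step process that is almost optimal for $\mathcal E^{\rho_i}_{\ell_i}[H_{i+1}(\bh_i,\rho_i,\cdot)]$. As in \eqref{dpp}, finitely many step processes suffice outside an event of small probability. The expected reward of this reply is arbitrarily close to $H_0$. Hence
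\begin{align}\label{H0}
H_0\le w+\eps .
\end{align}

\textbf{Step 2: The control $u^*$.} On any basis, cut $[s_i,s_{i+1}]$ into $n$ equal periods. During the first one, $u^*$ is a fixed element of $\bar U$. From the increment of $W$ over this period we form a uniform random variable, and use it to draw $\rho_i$ from $\pi_i(\cdot\,|\,\bh_i)$. During the other periods, $u^*$ is the cyclic control for $\rho_i$. Let $z_i$ be the increment of \eqref{hatzeta} over these periods, with $[\alpha]$ in place of $\alpha$, and put $\bh_{i+1}:=(\bh_i,\rho_i,z_i)$.

The kernels see only the $\rho_j$ and the $\hat B$-components of the $z_j$. These do not involve $\alpha$. Thus $u^*$ is a function of $W-W_t$ alone. It is a step process because $\mcQ$ is finite.

Apply Lemma~\ref{lem:avg} conditionally on the end of the first period, with $\phi=H_{i+1}(\bh_i,\rho_i,\cdot)$. This is justified by Remark~\ref{rem:cond} for deterministic $\bh_i$ in a countable dense set, and then for random $\bh_i$ by the Lipschitz property. Since the uniform variable is independent of $\mcG_{s_i}$, we get
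\[
\E[H_{i+1}(\bh_{i+1})\,|\,\mcG_{s_i}]\le H_i(\bh_i)+o(1).
\]
Here $o(1)$ is deterministic, does not depend on the basis or on $\alpha$, and vanishes as $n\to\infty$.

Given $\tau$, define $\theta$ by $\tau\in D_\theta$. Then $\{\theta=l\}\in\mcG_{d_l}$, so $d_\theta$ is a stopping time with values in the grid $(s_i)$. Let $\hat\Gamma$ be the cumulative sum of the $\hat\Gamma$-components of the $z_i$. Optional sampling and $g_i\le H_i$ give $\E G_\theta(\hat\Gamma)\le H_0+o(1)$.

At grid times, $\hat\Gamma$ differs from \eqref{Gamma} by integrals over a set of length at most $T/n$. By Lemma~\ref{lem:red} and \eqref{H0}, for large $n$,
\[
\E R(u^*,\alpha,\tau)\le w+3\eps\quad\text{for all $(\alpha,\tau)$ on every basis.}
\]

\textbf{Step 3: The limit.} Write $w=w_\eps$. By Lemmas~\ref{lem:red} and~\ref{lem:minimax}.a), some simple strategies guarantee $w_\eps-2\eps$ on average. Playing them against the control $u^*$ built for $\eps'$ gives $w_\eps-2\eps\le w_{\eps'}+3\eps'$. Hence $v(t,\bx):=\lim_{\eps\to0}w_\eps$ exists and satisfies a) and b).

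If early stopping is forbidden, we omit the stopping decisions from the moves and keep only the set $D_l=\{T\}$. The proof is otherwise unchanged.
\end{proof}

\subsection{Conclusion of the proof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part i).} Proposition~\ref{prop:key}.b) and Remark~\ref{rem:cond} give $\bar v_N\le\underline v\le v$. Now take $\nu$ from Lemma~\ref{lem:track} with $u=u^*$, and apply Proposition~\ref{prop:key}.b) under $\Prob^\nu$. By Lemma~\ref{lem:bsde}, $Y^\ba_t\le v+2\eps$ for every $\ba$. So $v^\mcR_N\le v$.

Conversely, let $S^1,\dots,S^{N_0}$ be as in Proposition~\ref{prop:key}.a). For $N\ge N_0$, repeat each of them $\lfloor N/N_0\rfloor$ times and fill up the list with $S^1$. Expected rewards are uniformly bounded, so the new list guarantees $v-\eps-CN_0/N$ on every basis. This number is a lower bound for $\bar v_N$. By Lemma~\ref{lem:bsde} it is also a lower bound for $Y^\ba_t$ with $\ba=(S^i(I))_{i\le N}$. Here we use that the integrals \eqref{Xi} for $u=I$ are the same under all $\Prob^\nu$. This proves \eqref{sandwich}, and hence $\underline v=v$.

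\medskip

\textbf{Part ii).} We use backward induction on a grid, as in \cite[Section 4.1]{P1}. Let $r_0<\dots<r_m$ contain the grids of the strategies in Proposition~\ref{prop:key}.a), and put $w_m:=\psi(T,\cdot)$.

Suppose that $w_{i+1}$ is a function of $\by(\cdot\wedge r_{i+1})$, has polynomial growth, and is uniformly continuous on bounded sets. Let $c_i(\by)$ be the number given by Proposition~\ref{prop:key}, without early stopping, on $[r_i,r_{i+1}]$ with history $\by$ and terminal reward $w_{i+1}$. Put $w_i:=\psi(r_i,\cdot)\vee c_i$. By Proposition~\ref{prop:est}, $c_i$ and $w_i$ have the corresponding properties at $r_i$.

Partition the histories at time $r_i$ into countably many bounded Borel cells. Make them so small that, for this one-period problem, the bound in Proposition~\ref{prop:est}.b) is at most $\delta$ within each cell. Condition on events in $\mcG_{r_i}$ on which $X$ lies in one cell, and compare with a fixed point of that cell. Letting $\delta\to0$, we obtain for every control on every basis
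\begin{align}\label{onestep}
\E\Big[\int_{r_i}^{r_{i+1}}f(s,X,u_s)ds+w_{i+1}(X)\,\Big|\,\mcG_{r_i}\Big]\ge c_i(X).
\end{align}
Next use, on each cell, a $\delta$-optimal control $u^*$ for its fixed point. This gives a control $u^\delta\in\mcU_t$ for which the left side of \eqref{onestep} is at most $c_i(X)+3\delta$, for all $i$.

Against $u^\delta$, every stopping time with values in the grid earns at most $w_0(\bx)+3m\delta$. Proposition~\ref{prop:key}.a) then forces $w_0(\bx)\ge v(t,\bx)-\eps$. Let
\[
\tau^F(\by):=\min\{r_i:w_i(\by)=\psi(r_i,\by)\}.
\]
By \eqref{onestep}, the sequence $w_i(X)+\int_t^{r_i}f\,ds$, stopped at $\tau^F(X)$, is a submartingale. So this single rule guarantees $v(t,\bx)-\eps$ on every basis. As in part i), we conclude that $\bar v_1=v_1^\mcR=v$.

\medskip

\textbf{Part iii).} Part i) and Proposition~\ref{prop:est}.b) give $|v(t,\bx)-v(t,\bx')|\le\omega_K(\|\bx-\bx'\|_t)$ for paths bounded by $K$. Also $v\ge\psi$. Let $t<t'$ and $\by:=\bx(\cdot\wedge t)$. We claim that
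\begin{align}\label{time}
v(t,\bx)=\Big(v(t',\by)\vee\sup_{t\le s<t'}\psi(s,\by)\Big)+o(1)\quad\text{as }t'-t\to0,
\end{align}
uniformly for bounded $\by$.

We have $\|X-\by\|_{t'}\to0$ in probability, uniformly in the controls. Up to an error $o(1)$ in $L^1$, the reward therefore equals $\psi(\tau,\by)$ on $\{\tau<t'\}$. On $\{\tau\ge t'\}$ it equals, up to such an error, the reward of the game started from $(t',\by)$. This follows from Proposition~\ref{prop:est}.b) at time $t'$, applied on the event $\{\|X-\by\|_{t'}\le1\}$.

For ``$\le$'' in \eqref{time}, let the controller use the control $u^*$ of $(t',\by)$ from time $t'$ on, and condition on $\{\tau\ge t'\}\in\mcF_{t'}$. For ``$\ge$'', let the stopper answer the control $u^*$ of $(t,\bx)$ in one of two ways. He either stops at a fixed $s<t'$, or waits until $t'$ and uses the best of the strategies in Proposition~\ref{prop:key}.a) for $(t',\by)$. This proves the claim.

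For a fixed path $\bx$, uniform continuity lets us replace $\by$ by $\bx$ in \eqref{time}. In particular, $v(t,\bx)\ge v(t',\bx)-o(1)$, which implies that one-sided limits exist. Letting $t\uparrow t'$ in \eqref{time} gives the first formula in iii). Letting $t'\downarrow t$ and using $\psi\le v$ gives the second.

If $\psi(\cdot,\bx)$ is c\`adl\`ag without negative jumps, then $\psi(t-,\bx)\le v(t,\bx)$ and $\psi(t,\bx)\le v(t+,\bx)$. So $v(\cdot,\bx)$ is continuous. Joint continuity follows from the uniform continuity in $\bx$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{sec:rate}
We show that the stopper needs only a short summary of $u$ and $W$, and then sample from an optimal mixed strategy of a finite game. Assumption~\ref{ass:rate} is in force, and constants do not depend on $(t,\bx)$, on the basis, or on the discretization. We append the bounded process $\int_t^\cdot f\,ds$ to the state and add it, suitably truncated, to $\psi$. We may thus assume that $f=0$.

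\subsection{A finite game}
Let $n\ge2$, $t_j:=t+j(T-t)/n$ and $\eps_n:=\sqrt{(\log n)/n}$. Let $\bar U$ be an $n^{-1/2}$-net of $U$ with $|\bar U|\le Cn^{k/2}$, and define $\Xi$ by \eqref{Xi} with a nearest-point map. Fix strategies as in Proposition~\ref{prop:key}.a) for $\eps=\eps_n$, and let $\bar A$ be the finite set of actions that they use.

Let $\Delta_j\Xi$ be the increment of $\Xi$ on $[t_j,t_{j+1}]$, and put $\bar n:=n^2|\bar U|$. Clip each coordinate of $\Delta_j\Xi$ to $[-\bar n,\bar n]$ and round it to a multiple of $1/\bar n$. Call the result $\xi_j=(\ell^e_j,m^e_j)_{e\in\bar U}$. Each coordinate changes by at most $C/\bar n$ in $L^2$. If $\mathcal N$ denotes the number of possible sequences $\xi=(\xi_0,\dots,\xi_{n-1})$, and $|\cdot|_1$ the sum of the absolute values of the coordinates, then
\begin{align}\label{quant}
\Big\|\sum_j|\xi_j-\Delta_j\Xi|_1\Big\|_{L^2}\le\frac Cn,\qquad\log(2\mathcal N)\le Cn^{1+k/2}\log n .
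\end{align}

Given maps $\beta_j:\bar U\to\bar A$, define $\hat X$ from the history $\bx$ by
\begin{align}\label{scheme}
\hat X_{t_{j+1}}=\hat X_{t_j}+\sum_{e\in\bar U}\Big(a(t_j,\Pi_j\hat X,e,\beta_j(e))\,\ell^e_j+\sigma(t_j,\Pi_j\hat X,e)\,m^e_j\Big).
\end{align}
A \emph{plan} $c$ prescribes, as a function of $\xi_0,\dots,\xi_{j-1}$, the map $\beta_j$ and whether to stop at $t_j$. There are finitely many plans, and each is a simple strategy. If $c$ stops at $t_j$, we put $g(c,\xi):=\psi(t_j,\Pi_j\hat X)$. Thus $|g|\le C$.

\begin{lem}\label{lem:scheme}
On any basis, let $X$ be driven by $u$ and an $\bar A$-valued $\alpha$. Let each $\beta_j$ be $\mcG_{t_j}$-measurable, and put
\[
\Theta_j:=\int_{t_j}^{t_{j+1}}\Big(a(t_j,\Pi_jX,[u_s],\alpha_s)-a\big(t_j,\Pi_jX,[u_s],\beta_j([u_s])\big)\Big)ds .
\]
For every random time $\tau$ and random index $\iota$ with $|\tau-t_\iota|\le(T-t)/n$,
\[
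\E|\psi(\tau,X)-\psi(t_\iota,\Pi_\iota\hat X)|\le C\eps_n+C\Big\|\max_j\Big|\sum_{i\le j}\Theta_i\Big|\Big\|_{L^2}.
\]
\end{lem}

\begin{proof}
Since $a$ and $\sigma$ are bounded, the exponential martingale inequality gives
\begin{align}\label{osc}
\Big\|\max_j\sup_{t_j\le s\le t_{j+1}}|X_s-X_{t_j}|\Big\|_{L^2}\le C\eps_n .
\end{align}
Both $\by=X$ and $\by=\hat X$ satisfy
\[
\by(t_{j+1})-\by(t_j)=\int_{t_j}^{t_{j+1}}a\big(t_j,\Pi_j\by,[u_s],\beta_j([u_s])\big)ds+\int_{t_j}^{t_{j+1}}\sigma(t_j,\Pi_j\by,[u_s])dW_s+\text{remainder}.
\]
For $\hat X$, the remainder is at most $C|\xi_j-\Delta_j\Xi|_1$, which is controlled by \eqref{quant}. For $X$, it is $\Theta_j$ plus the error made by replacing $(s,X,u_s)$ with $(t_j,\Pi_jX,[u_s])$ in the coefficients. Here we use that $\sigma$ does not depend on $\alpha$. By Assumption~\ref{ass:rate}, \eqref{osc} and Doob's inequality, the maximal partial sum of the latter errors is at most $C\eps_n$ in $L^2$.

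Subtract the two recursions, and apply Doob's inequality and the discrete Gr\"onwall inequality. This bounds $\|\max_j|X_{t_j}-\hat X_{t_j}|\|_{L^2}$ by the right-hand side in the lemma. The claim follows from \eqref{osc} and the regularity of $\psi$.
\end{proof}

\subsection{A control with short memory}
Let $\mathfrak Q$ be the set of laws of $\xi$, over all bases and controls. It is convex, since one can choose between two bases by tossing a coin at time $t$.

\begin{lem}\label{lem:forget}
For every $Q\in\mathfrak Q$ there is a plan $c$ with $\E^Qg(c,\xi)\ge v(t,\bx)-C\eps_n$.
\end{lem}

\begin{proof}
Take a basis and a control that produce $Q$, and let $\eta_j:=(\Xi_s-\Xi_{t_j})_{t_j\le s\le t_{j+1}}$. Define a new law for $(\eta_0,\dots,\eta_{n-1})$ by drawing each $\eta_j$ from its original conditional law given $\xi_0,\dots,\xi_{j-1}$ only. The law of $\xi$ is still $Q$.

The conditioning events belong to $\mcG_{t_j}$. Hence the concatenated process $\Xi$ has a law in $\mfP$, and each $L^e$ has derivative $0$ or $1$ almost everywhere. Put $W:=\sum_eM^e$, and let $u_s=e$ where the left derivative of $L^e$ is one. By L\'evy's theorem this defines a basis in the filtration of $\Xi$. The identity \eqref{Xi} holds on it, since $M^e-\int\ett_{[u=e]}dW$ has zero quadratic variation.

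Given $\xi$, the $\eta_j$ are now independent, and the law of $\eta_j$ depends only on $\xi_0,\dots,\xi_j$. So $\eta_j$ can be realized as a function of $\xi_0,\dots,\xi_j$ and of an independent uniform variable. Consider a rule whose move at $t_j$ depends on $\eta_{<j}:=(\eta_0,\dots,\eta_{j-1})$ and on independent randomness. By the above, its expected payoff $g$ is that of a mixture of plans. It suffices to find such a rule that earns at least $v(t,\bx)-C\eps_n$.

By the choice of $\bar A$, there are an $\bar A$-valued $\alpha$ and a stopping time $\tau$ on the new basis with $\E\psi(\tau,X)\ge v(t,\bx)-\eps_n$. Our rule stops at the first $t_j>\tau$, or at $T$ if $\tau=T$. Up to null sets, this decision at $t_j$ depends only on $\eta_{<j}$. Put
\[
\Lambda_j^{e,b}:=\int_{t_j}^{t_{j+1}}\ett_{[u_s=e,\,\alpha_s=b]}ds .
\]
Using fresh independent randomness for each $j$, the rule sets $\beta_j(e)=b$ with probability
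\[
\E[\Lambda_j^{e,b}\,|\,\eta_{<j}]\big/\E[\Delta_jL^e\,|\,\eta_{<j}].
\]
The choice is arbitrary if the denominator vanishes. We have
\[
\Theta_j=\sum_{e,b}a(t_j,\Pi_jX,e,b)\big(\Lambda_j^{e,b}-\ett_{[\beta_j(e)=b]}\Delta_jL^e\big).
\]
This has mean zero given $\eta_{<j}$ and the earlier draws, and $|\Theta_j|\le C/n$. By Doob's inequality, the maximal partial sum of the $\Theta_j$ is at most $Cn^{-1/2}$ in $L^2$. We add the independent randomness to $\mcG_t$ and conclude by Lemma~\ref{lem:scheme}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:forget} and the minimax theorem, there is a probability $p$ on the set of plans such that $\bar g(\xi):=\sum_cp(c)g(c,\xi)$ satisfies
\[
\E^Q\bar g\ge v(t,\bx)-C\eps_n\quad\text{for all }Q\in\mathfrak Q .
\]
As in \cite{Al,LY}, draw $c^1,\dots,c^N$ independently from $p$. By Hoeffding's inequality and a union bound over the $\mathcal N$ sequences, some outcome satisfies
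\[
\max_\xi\Big|\frac1N\sum_{i=1}^Ng(c^i,\xi)-\bar g(\xi)\Big|\le C\sqrt{\frac{\log(2\mathcal N)}N}.
\]
When a plan is played as a simple strategy, all $\Theta_j$ vanish. Lemma~\ref{lem:scheme} and \eqref{quant} therefore give, for every control on every basis,
\[
\frac1N\sum_{i=1}^N\E R(u,c^i(u))\ge v(t,\bx)-C\sqrt{\frac{\log n}n}-C\sqrt{\frac{n^{1+k/2}\log n}N}.
\]
For $n=\lceil N^{2/(k+4)}\rceil$, both error terms are at most $CN^{-1/(k+4)}\sqrt{\log N}$. As in the proof of Theorem~\ref{thm:main}.i), this guarantee is a lower bound for both $\bar v_N$ and $v^\mcR_N$.
\end{proof}

\end{document}
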